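\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\norm#1{\|#1\|}
\def\argmin{\mathop{\rm arg\,min}}

\title{Greedy Newton on Convex Polynomials:\\ Sharp Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method with an exact line search (``greedy Newton'') is known to need $O(\kappa^2\log(1/\epsilon))$ iterations on problems with condition number $\kappa$. We ask what the right dependence on $\kappa$ is for convex polynomials of bounded degree, and determine it up to powers of $\log\log\kappa$. If the dimension is unrestricted, the worst case is $\Theta(\kappa^{2/3})$ iterations for every degree from four on. In any fixed dimension $n\ge2$, it is $\kappa^{3/5+o(1)}$ for every degree from six on, but only $(\log\kappa)^{1+o(1)}$ for quartics. High accuracy costs an additive $O(\log\log(1/\epsilon))$. The fixed-dimension bounds rest on a rigidity property of convex quartics, which forces successive poor steps to use linearly independent directions.
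\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be convex, with a positive-definite Hessian at $x_k$. The greedy Newton (GN) method moves to the best point on the Newton line,
\begin{equation}\label{eq:GN}
x_{k+1}=x_k+\alpha_kp_k,\qquad p_k=-\nabla^2f(x_k)^{-1}\nabla f(x_k),\qquad \alpha_k\in\argmin_\alpha f(x_k+\alpha p_k).
\end{equation}
Shea and Schmidt~\cite{SS} show that each step multiplies the sub-optimality by at most $1-1/\kappa^2$, where $\kappa$ is the condition number. They observe much faster convergence in experiments, and they point out that the search is cheap when $f$ is simple along lines.

Polynomials are the basic example of such functions. The search amounts to finding a root of a univariate polynomial, and the degree limits how abruptly the curvature can change along the line. Convex polynomials arise in $\ell_p$ regression with even $p$ and as sub-problems of tensor methods~\cite{Nes21,ACZ}. This paper asks how many iterations GN needs on a convex polynomial of degree at most $d$. To reach relative accuracy $1/\kappa$, the worst case turns out to be as follows.
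\begin{center}
\begin{tabular}{lcc}
\toprule
 & $d=4$ & any fixed $d\ge6$\\
\midrule
any fixed dimension $n\ge2$ & $(\log\kappa)^{1+o(1)}$ & $\kappa^{3/5+o(1)}$\\
unrestricted dimension & $\Theta(\kappa^{2/3})$ & $\Theta(\kappa^{2/3})$\\
\bottomrule
\end{tabular}
\end{center}
Two features of the table may be unexpected:
\begin{itemize}
\item \textbf{The exponent does not grow with the degree.} One might expect it to approach 2 as the class of functions gets richer. Instead, it jumps once in fixed dimension and then stays at $3/5$.
\item \textbf{The dimension matters.} The usual rates for Newton's method are dimension-free. On quartics, fixing the dimension turns a power of $\kappa$ into essentially its logarithm.
\end{itemize}

Specifically, we show:
\begin{enumerate}
\item GN needs $O(\kappa^{2/3}+\log\log(1/\epsilon))$ iterations in any dimension (Section~\ref{sec:any}).
\item In fixed dimension, $\kappa^{2/3}$ can be replaced by $\log\kappa$ for quartics and by $\kappa^{3/5}$ for higher degrees, up to a factor $(\log\log\kappa)^n$ (Section~\ref{sec:fixed}).
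\item GN minimizes convex quartics that are not strongly convex, whenever its steps are defined (Section~\ref{sec:nostrong}).
\item Separable polynomials attain each of the three orders of growth (Section~\ref{sec:examples}).
\end{enumerate}

The closest earlier bounds do not use polynomial structure. Karimireddy, Stich and Jaggi~\cite{KSJ} give an affine-invariant form of the $\kappa^2$ rate. Hanzely, Abdukhakimov and Tak\'a\v{c}~\cite{HAT} prove rates up to $O(k^{-3})$ for GN when the third derivative is Lipschitz in the local Hessian norm, under further assumptions on the change between consecutive iterates. Their rate suggests the exponent $2/3$ if the constants in those assumptions are ignored, and item~1 is the easy part of this work. To our knowledge, the fixed-dimension bounds and the matching examples are new. Convex polynomials can also be minimized efficiently by other methods, such as a regularized Newton method for quartics~\cite{Nes22} and the ellipsoid method in general~\cite{SSW}. Our concern is the unmodified iteration~\eqref{eq:GN}.

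\section{Convergence of Greedy Newton on Polynomials}
\label{sec:results}

Throughout, $f$ is a convex polynomial of degree at most $d$, where $d\ge4$ is even. Except in Section~\ref{sec:nostrong}, we assume that
\begin{equation}\label{eq:Lmu}
\mu I\preceq\nabla^2f(x)\preceq LI\qquad\text{whenever } f(x)\le f(x_0),
\end{equation}
with $\mu>0$ and $L/\mu\le\kappa$. Restricting to the initial sublevel set is standard~\cite[Section~9.5]{BV}, and it is necessary for polynomials of degree above two. Let $x_*$ be the minimizer, let $\Delta_k=f(x_k)-f(x_*)$, and let $N_\epsilon$ be the first $k$ with $\Delta_k\le\epsilon\Delta_0$. We take $\kappa\ge16$ and $\epsilon\le1/16$ so that the iterated logarithms exceed 1. The results of this section are proved in Appendix~\ref{app:upper}.

\subsection{Global Convergence in Any Dimension}
\label{sec:any}

We begin with a bound that holds for all $n$.

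\begin{proposition}\label{prop:any}
Let a convex polynomial $f$ of degree at most $d$ satisfy~\eqref{eq:Lmu}. Then the iterations of GN satisfy
\[
N_\epsilon\le C\left(\kappa^{2/3}+\log\log(1/\epsilon)\right),
\]
where $C$ depends only on $d$.
\end{proposition}

Compared with $\kappa^2\log(1/\epsilon)$, the exponent is divided by three and the accuracy enters additively. The second improvement occurs because the variation of the Hessian over the current sublevel set shrinks geometrically as the sub-optimality is halved.

\subsection{Global Convergence in Fixed Dimension}
\label{sec:fixed}

Proposition~\ref{prop:any} comes from the worst possible single step. Our main result says that in fixed dimension such steps cannot be repeated for long.

\begin{proposition}\label{prop:fixed}
Let a convex polynomial $f$ of degree at most $d$ in $n$ variables satisfy~\eqref{eq:Lmu}. Then the iterations of GN satisfy
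\[
N_\epsilon\le C\log\log(1/\epsilon)+C(\log\log\kappa)^n\cdot
\begin{cases}\log\kappa&\text{if }d=4,\\ \kappa^{3/5}&\text{if }d\ge6,\end{cases}
\]
where $C$ depends only on $n$ and $d$.
\end{proposition}

For quartics, the proof shows that each halving of the sub-optimality takes only $O((\log\log\kappa)^n)$ iterations.

The idea is the following. Scale the sub-optimality to 1. A step that gains only $\delta\ll1$ starts with curvature $O(\delta^2)$ along the step, but has average curvature of order $\delta$. It thus turns a nearly flat direction into a curved one. We show that on a convex quartic such a step reduces the curvature in any other direction by at most a constant factor, up to a small additive error. Each poor step therefore uses up a direction, and only $n$ are available. The factor $(\log\log\kappa)^n$ accounts for steps of very different sizes.

A sextic can escape this argument, because its second derivative along a line can vanish at two points. However, terms of degree six and higher contribute only $O(\kappa^3\delta^6)$ to a step that gains $\delta$. This is negligible when $\delta\ll\kappa^{-3/5}$, so below that threshold every convex polynomial behaves like a quartic.

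\subsection{Quartics without Strong Convexity}
\label{sec:nostrong}

Jarre and Toint~\cite{JT} show that GN can converge to a non-minimizer of a strictly convex $C^2$ function (see also~\cite{Mas}). The same rigidity rules this out for quartics.

\begin{proposition}\label{prop:quartic}
Let $f$ be a convex polynomial of degree at most four. If the Hessian is nonsingular at $x_0$ and at every non-optimal iterate, then $f$ has a unique minimizer and GN converges to it.
\end{proposition}

\section{Worst-Case Examples}
\label{sec:examples}

We next give matching lower bounds, which are proved in Appendix~\ref{app:lower}. Each holds for all sufficiently large $\kappa$, with an absolute constant $c>0$, for a polynomial and a starting point satisfying~\eqref{eq:Lmu} with $L/\mu\le\kappa$.

\begin{proposition}\label{prop:lowhigh}
There is a separable convex quartic in $O(\kappa^{2/3})$ variables on which GN needs at least $c\kappa^{2/3}$ iterations to halve the sub-optimality.
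\end{proposition}

In this example the coordinates drift towards a nearly flat point and reach it one at a time. The coordinate that arrives blocks the line search for that iteration.

\begin{proposition}\label{prop:lowsix}
There is a separable convex sextic in two variables on which GN needs at least $c\kappa^{3/5}$ iterations to halve the sub-optimality.
\end{proposition}

Here one coordinate jumps back and forth between two nearly flat points while the other barely moves. Nearly singular Hessians along the iterates also drive the examples in~\cite{JT,Mas}.

\begin{proposition}\label{prop:lowfour}
There is a separable convex quartic in two variables on which $N_{1/\kappa}\ge c\log\kappa$.
\end{proposition}

The last two examples extend to any $n\ge2$ by adding terms $y_i^2/2$ with $y_i$ started at zero. Together with Propositions~\ref{prop:any} and~\ref{prop:fixed}, this proves every entry of the table.

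\section{Open Problems}

The exponents are now determined, but several finer questions remain:
\begin{enumerate}
\item Section~\ref{sec:fixed}: how much of the factor $(\log\log\kappa)^n$ is needed?
\item Section~\ref{sec:fixed}: how does the worst case behave for $n$ between a constant and $\kappa^{2/3}$? We have not optimized the dependence of $C$ on $n$.
\item Section~\ref{sec:examples}: the first two examples use carefully chosen starting points. What is the complexity from a randomly perturbed start?
\end{enumerate}
Our bounds on the number of iterations per halving also hold for Armijo backtracking (see the remark after Lemma~\ref{lem:step}). We do not know whether they are sharp for that method.

\appendix
\section{Analysis of Greedy Newton}
\label{app:upper}

We write $\nabla^mf(x)[v_1,\dots,v_m]$ for the $m$th derivative as a symmetric multilinear form, and $[v]^m$ for $m$ equal arguments. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. These constants depend only on $d$, except in Section~\ref{app:fixed}, where they may also depend on $n$. We assume $\Delta_k>0$ at every iterate considered.

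\subsection{Convex Polynomials along a Line}

Estimates like~\eqref{eq:equiv} and~\eqref{eq:deriv} below are classical in harmonic analysis~\cite{BNW}; see also~\cite[Lemma~5]{ACZ}. Define
\begin{align*}
B_x(v)&=f(x+v)-f(x)-\nabla f(x)^Tv,\\
E_x(v)&=B_x(v)+B_x(-v)=2\sum_{m\ge2\text{ even}}\frac{\nabla^mf(x)[v]^m}{m!}.
\end{align*}
The polynomial $t\mapsto B_x(tv)$ is nonnegative and nondecreasing on $[0,1]$, so its sup norm there is $B_x(v)$. All norms on univariate polynomials of degree at most $d$ are equivalent, so
\begin{equation}\label{eq:equiv}
B_x(v)\asymp E_x(v)\asymp\sum_{m=2}^d|\nabla^mf(x)[v]^m|.
\end{equation}
In particular, $B_x(v)\ge c\nabla^2f(x)[v]^2$. Since $\nabla^2f(x_0)\succ0$, the polynomial $f$ is coercive. It is therefore not affine on any segment, so it is strictly convex and has a unique minimizer.

For $\delta>0$, let $\norm{\cdot}_{x,\delta}$ be the norm whose unit ball is the symmetric convex set $\{v:E_x(v)\le\delta\}$. By convexity, $E_x(v)\le\lambda\delta$ with $\lambda\ge1$ implies $\norm{v}_{x,\delta}\le\lambda$. Using~\eqref{eq:equiv}, polarization, and Taylor expansion about $x$, we get for all $y$ and all $m\ge2$
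\begin{equation}\label{eq:deriv}
|\nabla^mf(y)[v_1,\dots,v_m]|\le C\delta\,(1+\norm{y-x}_{x,\delta})^d\prod_i\norm{v_i}_{x,\delta}.
\end{equation}

\begin{lemma}\label{lem:move}
If $\norm{s}_{x,\delta}\le R$, then the norms $\norm{\cdot}_{x,\delta}$ and $\norm{\cdot}_{x+s,\delta}$ differ by a factor of at most $1+C_R\norm{s}_{x,\delta}$, where $C_R$ depends only on $d$ and $R$.
\end{lemma}
\begin{proof}
Let $\norm{v}_{x,\delta}=1$. Differentiating the expansion of $E_y(v)$ in $y$ and using~\eqref{eq:deriv} gives $E_{x+s}(v)\le(1+C_R\norm{s}_{x,\delta})\delta$, which proves one inequality. It also bounds $\norm{s}_{x+s,\delta}$ by a constant times $\norm{s}_{x,\delta}$, so we can repeat the argument with $x$ and $x+s$ exchanged.
\end{proof}

For the $k$th step, write
\[
s_k=x_{k+1}-x_k,\quad \delta_k=\Delta_k-\Delta_{k+1},\quad \eta_k=\nabla^2f(x_k)[s_k]^2,\quad \nu_k^2=-\nabla f(x_k)^Tp_k.
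\]

\begin{lemma}\label{lem:step}
We have $E_{x_k}(s_k)\asymp\delta_k$ and $\eta_k\le C\delta_k^2/\Delta_k$.
\end{lemma}
\begin{proof}
Let $\phi(t)=f(x_k+ts_k)$, so that $\phi'(1)=0$ and $\phi''\ge0$. Then
\[
\delta_k=\int_0^1t\phi''(t)\,dt,\qquad B_{x_k}(s_k)=\int_0^1(1-t)\phi''(t)\,dt,\qquad \alpha_k\nu_k^2=\int_0^1\phi''(t)\,dt.
\]
These are three norms of the polynomial $\phi''$, so they are comparable. With~\eqref{eq:equiv} this gives the first claim. Minimizing $\nabla f(x_k)^Tv+c\nabla^2f(x_k)[v]^2$ over $v$ gives $\Delta_k\le C\nu_k^2$. Hence $\eta_k=(\alpha_k\nu_k^2)^2/\nu_k^2\le C\delta_k^2/\Delta_k$.
\end{proof}

\noindent\emph{Remark.} The lemma also holds for Armijo backtracking from $\alpha=1$, with constants depending on its parameters. Acceptance gives $\delta_k\asymp\alpha_k\nu_k^2\ge B_{x_k}(s_k)$. The reverse bound $B_{x_k}(s_k)\ge c\alpha_k\nu_k^2$ follows from~\eqref{eq:equiv}, directly if $\alpha_k=1$, and otherwise from the rejection of the previous trial step. Our bounds on the length of a phase use no other property of the line search.

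\subsection{Global Convergence in Any Dimension}
\label{app:any}

Here we prove Proposition~\ref{prop:any}. Let $S_a=\{x:f(x)\le f(x_a)\}$. Following the idea of Hessian stability in~\cite{KSJ}, let $\kappa_a\in[1,\kappa]$ be the least constant with $\nabla^2f(x)\preceq\kappa_a\nabla^2f(y)$ for all $x,y\in S_a$. The \emph{phase} starting at $a$ consists of the steps $k\ge a$ with $\Delta_k>\Delta_a/2$.

\paragraph{One phase.}
Scale $f$ so that $\Delta_a=1$, and put $\norm{\cdot}_*=\norm{\cdot}_{x_*,1}$. For $x\in S_a$ we have $B_{x_*}(x-x_*)\le1$, and so $\norm{x-x_*}_*\le C$. We claim that for $x\in S_a$ and $m\ge2$,
\begin{equation}\label{eq:star}
|\nabla^mf(x)[v_1,\dots,v_m]|\le C\prod_i\norm{v_i}_*,\qquad \norm{v}_*^2\le\kappa_a\nabla^2f(x)[v]^2.
\end{equation}
The first bound follows from~\eqref{eq:deriv}. For the second, let $\norm{v}_*=1$. Then $x_*\pm v\in S_a$, and
\[
1=E_{x_*}(v)=\int_{-1}^1(1-|t|)\nabla^2f(x_*+tv)[v]^2\,dt\le\kappa_a\nabla^2f(x)[v]^2.
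\]
For a step in the phase, Lemma~\ref{lem:step} and~\eqref{eq:star} give
\begin{equation}\label{eq:len}
\eta_k\le C\delta_k^2,\qquad \norm{s_k}_*\le C\min\{1,\sqrt{\kappa_a}\,\delta_k\}.
\end{equation}
Only even orders appear in $E$, so
\[
\delta_k\le CE_{x_k}(s_k)\le C(\eta_k+\norm{s_k}_*^4)\le C(\delta_k^2+\kappa_a^2\delta_k^4).
\]
It follows that
\begin{equation}\label{eq:onestep}
\delta_k\ge c\kappa_a^{-2/3}.
\end{equation}
Since $\sum_k\delta_k\le1$, the phase has at most $C\kappa_a^{2/3}$ steps.

\paragraph{Summing over phases.}
Now take $a=0$ and $\Delta_0=1$. By~\eqref{eq:equiv}, we have $E_{x_*}(\lambda v)\le C\lambda^dE_{x_*}(v)$ for $\lambda\ge1$. Taking $\lambda=\Delta_k^{-1/d}$ shows that $\norm{x-x_*}_*\le C\Delta_k^{1/d}$ on $S_k$. For $x,y\in S_k$, the bounds~\eqref{eq:star} then give
\[
|\nabla^2f(x)[v]^2-\nabla^2f(y)[v]^2|\le C\Delta_k^{1/d}\norm{v}_*^2\le C\kappa\Delta_k^{1/d}\,\nabla^2f(y)[v]^2.
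\]
Thus, for a fixed constant $C_0$,
\begin{equation}\label{eq:decay}
\kappa_k\le1+\omega_k,\qquad \omega_k:=C_0\kappa\Delta_k^{1/d}.
\end{equation}
Split the iterations into consecutive phases. Phase number $q=0,1,\dots$ starts with $\kappa_a\le1+C_0\kappa2^{-q/d}$. After $O(\log\kappa)$ phases we have $\omega_k\le1/4$. Summing a geometric series, these phases contain $O(\kappa^{2/3})$ steps.

\paragraph{The final steps.}
We repeat the argument of~\cite{SS,KSJ} on $S_k$. The lower bound on the Hessian gives $\Delta_k\le\kappa_k\nu_k^2/2$. The upper bound shows that the slope of $f(x_k+\alpha p_k)$ is at most $-(1-\kappa_k\alpha)\nu_k^2$ for $0\le\alpha\le\alpha_k$. Hence $\alpha_k\ge1/\kappa_k$ and $\delta_k\ge\nu_k^2/(2\kappa_k)$. Therefore
\[
\Delta_{k+1}\le(1-\kappa_k^{-2})\Delta_k\le2\omega_k\Delta_k,\qquad 2\omega_{k+1}\le(2\omega_k)^{1+1/d}.
\]
Once $\omega_k\le1/4$, another $O(\log\log(1/\epsilon))$ steps give $2\omega_k\le\epsilon$, and then $\Delta_{k+1}\le\epsilon$. \qed

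\subsection{Global Convergence in Fixed Dimension}
\label{app:fixed}

Here we prove Propositions~\ref{prop:fixed} and~\ref{prop:quartic}. We start with the rigidity property. Bounding third derivatives by using convexity at $x\pm tv$ is a known device~\cite[Lemma~3]{Nes21}. In part (iii) we also vary the test direction with $t$.

\begin{lemma}\label{lem:rigid}
Let $F$ be a convex polynomial of degree at most $d$, let $\norm{\cdot}$ be a norm, and let $R\ge1$ and $0<\xi\le1$. Suppose that the induced multilinear norms satisfy $\norm{\nabla^mF(x)}\le R$ for $m\ge2$ and $\norm{\nabla^mF(x)}\le R\xi^d$ for $m\ge6$. Then for all $\norm{s},\norm{v}\le R$, with $C$ depending only on $d$ and $R$:
\begin{enumerate}
\item[(i)] $\norm{\nabla^5F(x)}\le C\xi$.
\item[(ii)] $\nabla^4F(x)[s,s,v,v]\ge-C\xi$.
\item[(iii)] If $\nabla^2F(x)[s]^2\le R\xi^2$, then
\[
\nabla^2F(x)[v]^2+\tfrac12\nabla^4F(x)[s,s,v,v]\le2\nabla^2F(x+s)[v]^2+C\xi.
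\]
\end{enumerate}
\end{lemma}
\begin{proof}
Expand the nonnegative polynomial
\[
\chi(t)=\nabla^2F(x+ts)[v]^2=h+pt+bt^2+et^3+r(t).
\]
Here $h=\nabla^2F(x)[v]^2$, $p=\nabla^3F(x)[s,v,v]$ and $b=\frac12\nabla^4F(x)[s,s,v,v]$ are bounded by $C$. The remainder satisfies $|r(t)|\le C\xi^d|t|^{d-2}$ for $|t|\ge1$.

The inequalities $\chi(\pm1/\xi)\ge0$ give $|e|\le C\xi$. Taking $s=v$ and polarizing gives (i). Adding the same two inequalities gives $b\ge-C\xi^2$, which implies (ii).

For (iii), consider $\psi(t)=\nabla^2F(x+tv)[s+tv]^2\ge0$. Its coefficients are bounded by $C$, and its coefficient of $t^2$ is $h+2p+b$. For $|t|\le1$ we thus have
\[
0\le\tfrac12(\psi(t)+\psi(-t))\le R\xi^2+(h+2p+b)t^2+Ct^4.
\]
Taking $t^2=\xi$ gives $h+2p+b\ge-C\xi$. Therefore
\[
2\chi(1)\ge(h+b)+(h+2p+b)-C\xi\ge h+b-C\xi.\qedhere
\]
\end{proof}

\paragraph{Small steps and their levels.}
Fix a phase, scaled so that $\Delta_a=1$. Put $K=\max\{\kappa_a,16\}$, and let
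\[
\theta=1\ \text{ if }d=4,\qquad \theta=K^{3/5}\ \text{ if }d\ge6.
\]
When $d=4$, the argument up to the end of Lemma~\ref{lem:stack} does not use $K$, $\norm{\cdot}_*$ or assumption~\eqref{eq:Lmu}.

Let $t_0\le2^{-d}$ be a small constant, chosen below in terms of $n$ and $d$, and set $t_{\ell+1}=t_\ell^{1+1/d}$. The constants in Lemma~\ref{lem:stack} will not depend on $t_0$. Call step $k$ \emph{small} if $\theta\delta_k\le t_0$. Its \emph{level} $\ell_k$ is the integer $\ell\ge0$ with $t_{\ell+1}<\theta\delta_k\le t_\ell$.

For a small step, the quadratic term of $E_{x_k}(s_k)$ is $\eta_k\le Ct_0\delta_k$. If $d\ge6$, then by~\eqref{eq:star} and~\eqref{eq:len} the terms of order six and higher total at most $CK^3\delta_k^6\le Ct_0^5\delta_k$ in absolute value. For small $t_0$, Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{eq:diag}
\nabla^4f(x_k)[v_k]^4\asymp1,\qquad v_k:=s_k/\delta_k^{1/4}.
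\end{equation}

A \emph{run} is a maximal sequence of consecutive small steps in the phase. For $k$ in a run, the \emph{stack} $\Sigma_k$ is the set of steps $i\le k$ of the run such that $\ell_m\ge\ell_i$ for all $i\le m\le k$.

\begin{lemma}\label{lem:count}
Suppose that, on some interval of a run, all levels are at least $\ell$ and all stacks have at most $n$ elements. Then at most $\binom{n+q+1}{n}$ steps of the interval have level at most $\ell+q$.
\end{lemma}
\begin{proof}
Consider the vector that counts the elements of $\Sigma_k$ at levels $\ell,\dots,\ell+q$, in that order. Step $k$ adds one element at level $\ell_k$, removes those at higher levels, and keeps the rest. So the vector strictly increases in lexicographic order if $\ell_k\le\ell+q$, and it is unchanged otherwise. There are $\binom{n+q+1}{n}$ vectors of $q+1$ nonnegative integers with sum at most $n$.
\end{proof}

\begin{lemma}\label{lem:stack}
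If $t_0$ is small enough, then every stack has at most $n$ elements.
\end{lemma}
\begin{proof}
Otherwise, let $\Sigma$ be the first stack in its run with $n+1$ elements. We show that the matrix
\[
M_{ij}=\nabla^4f(x_i)[v_i,v_i,v_i,v_j],\qquad i,j\in\Sigma,
\]
satisfies $|M_{ij}|\le Ct_0^{1/(4d)}$ for $i\ne j$. By~\eqref{eq:diag}, it is then strictly diagonally dominant for small $t_0$, and hence nonsingular. But its entries are $n+1$ linear functionals evaluated at vectors of $\R^n$, so its rank is at most $n$. This is a contradiction.

Fix $i<j$ in $\Sigma$ and let $\ell=\ell_i$. Every step $k\in[i,j]$ has level at least $\ell$. Define
\[
\bar\delta=t_\ell/\theta,\qquad \xi=t_\ell^{1/d}\le\tfrac12,\qquad F=f/\bar\delta,\qquad \rho_k=(\delta_k/\bar\delta)^{1/4},\qquad u_k=s_k/\rho_k=\bar\delta^{1/4}v_k.
\]

\emph{Step 1: sizes of the steps.} We have $t_{\ell+1}=\xi t_\ell$ and $t_{\ell+q}\le\xi^qt_\ell$. So $\rho_i\ge\xi^{1/4}$, and a step of level $\ell+q$ has $\rho_k\le\xi^{q/4}$. Call a step in $[i,j)$ \emph{major} if its level is at most $\ell+3$, and \emph{minor} otherwise. By the choice of $\Sigma$, Lemma~\ref{lem:count} applies to $[i,j)$. Hence there are at most $\binom{n+4}{n}$ major steps, and
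\begin{equation}\label{eq:minor}
\sum_{k\text{ minor}}\rho_k\le\sum_{q\ge4}\binom{n+q+1}{n}\xi^{q/4}\le C\xi,\qquad \sum_{k=i}^{j-1}\rho_k\le C.
\end{equation}

\emph{Step 2: a common norm.} For $k\in[i,j]$, we have
\begin{equation}\label{eq:flat}
\nabla^2f(x_k)[u_k]^2=\eta_k/\rho_k^2\le C\delta_k^{3/2}\bar\delta^{1/2}\le C\bar\delta^2.
\end{equation}
If $d\ge6$, put $\varrho=\sqrt K\,\bar\delta\le1$. Then $\norm{u_k}_*\le C\varrho$ by~\eqref{eq:star}, and $\varrho^6=t_\ell^5\bar\delta$. In both cases, \eqref{eq:diag} and~\eqref{eq:flat} now give $E_{x_k}(u_k)\le C\bar\delta$. So $\norm{u_k}_{x_k,\bar\delta}\le C$ and $\norm{s_k}_{x_k,\bar\delta}\le C\rho_k$. By Lemma~\ref{lem:move} and~\eqref{eq:minor}, the norms $\norm{\cdot}_{x_k,\bar\delta}$ for $k\in[i,j]$ agree up to a factor $\prod_k(1+C\rho_k)\le C$. Define
\[
\norm{v}=\norm{v}_{x_i,\bar\delta}\ \text{ if }d=4,\qquad \norm{v}=\max\{\norm{v}_{x_i,\bar\delta},\ \norm{v}_*/\varrho\}\ \text{ if }d\ge6.
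\]
Then $\norm{u_k}\le C$, $\norm{s_k}\le C\rho_k$ and $\norm{x_k-x_i}\le C$. By~\eqref{eq:deriv} and~\eqref{eq:star}, every point $y$ of the polygonal path from $x_i$ to $x_j$ satisfies
\[
\norm{\nabla^mF(y)}\le C\quad(m\ge2),\qquad \norm{\nabla^mF(y)}\le Ct_\ell^5\le C\xi^d\quad(m\ge6).
\]
Also, $\nabla^2F(x_k)[s_k]^2\le C\bar\delta\le C\xi^2$ by~\eqref{eq:flat}. Thus Lemma~\ref{lem:rigid} applies at each $x_k$ with $R=C$, and part (iii) applies with $s=s_k$.

\emph{Step 3: the direction $u_j$ was already flat.} Let $h_k=\nabla^2F(x_k)[u_j]^2\ge0$. By~\eqref{eq:flat}, $h_j\le C\xi$. For $i\le k<j$, Lemma~\ref{lem:rigid}(iii) gives
\begin{equation}\label{eq:back}
h_k+\tfrac12\rho_k^2\,\nabla^4F(x_k)[u_k,u_k,u_j,u_j]\le2h_{k+1}+C\xi.
\end{equation}
For a major step, we combine this with Lemma~\ref{lem:rigid}(ii) to get $h_k\le2h_{k+1}+C\xi$. For a minor step, the bound on $\nabla^3F$ gives $h_k\le h_{k+1}+C\rho_k$. Working backwards from $j$ and using Step~1, we obtain $h_{i+1}\le C\xi$. Now put $Q=\nabla^4F(x_i)$. Since $\rho_i^2\ge\xi^{1/2}$, inequality~\eqref{eq:back} at $k=i$ yields
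\[
Q[u_i,u_i,u_j,u_j]\le C\xi^{1/2}.
\]

\emph{Step 4: the matrix entries.} Apply Lemma~\ref{lem:rigid}(ii) at $x_i$ with $s=u_i$ and $v=u_j\pm\xi^{1/4}u_i$. This gives
\[
2\xi^{1/4}|Q[u_i,u_i,u_i,u_j]|\le Q[u_i,u_i,u_j,u_j]+\xi^{1/2}Q[u_i]^4+C\xi\le C\xi^{1/2}.
\]
Since $Q[u_i,u_i,u_i,u_j]=M_{ij}$, we get $|M_{ij}|\le C\xi^{1/4}$. Exchanging $u_i$ and $u_j$ gives $|Q[u_j,u_j,u_j,u_i]|\le C\xi^{1/4}$. By Lemma~\ref{lem:rigid}(i) and the bounds for $m\ge6$, we have $\norm{\nabla^4F(x_j)-Q}\le C\xi$. So $|M_{ji}|\le C\xi^{1/4}$ as well. As $\xi\le t_0^{1/d}$, this is the required bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Fix $t_0$ as in Lemma~\ref{lem:stack}. By~\eqref{eq:onestep}, a small step satisfies $cK^{-2/3}\le t_{\ell_k}=t_0^{(1+1/d)^{\ell_k}}$, so all levels are at most $C\log\log K$. By Lemmas~\ref{lem:count} and~\ref{lem:stack}, each run has at most $C(\log\log K)^n$ steps. A phase contains at most $\theta/t_0$ steps that are not small, because $\sum_k\delta_k\le1$. Hence the phase has at most $C\theta(\log\log K)^n$ steps.

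We sum over the $O(\log\kappa)$ phases needed to reach $\omega_k\le1/4$. The values of $\theta$ add up to $O(\log\kappa)$ if $d=4$, and by~\eqref{eq:decay} to $O(\kappa^{3/5})$ if $d\ge6$. The final steps are bounded as in Section~\ref{app:any}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quartic}]
We showed after~\eqref{eq:equiv} that $f$ is coercive with a unique minimizer. Suppose that a run were infinite. Choose a step $k_1$ of least level, then a step $k_2$ of least level among those after $k_1$, and so on. Then $k_1,\dots,k_{n+1}$ all lie in $\Sigma_{k_{n+1}}$, contradicting Lemma~\ref{lem:stack}. So every run is finite. A phase has at most $1/t_0$ other steps, so every phase is finite. Thus $\Delta_k\to0$, and $x_k\to x_*$ by coercivity.
\end{proof}

\section{Analysis of the Examples}
\label{app:lower}

In this appendix all constants are absolute, and $\lambda>0$ is a small regularization parameter.

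\subsection{A Quartic in High Dimension}

Here we prove Proposition~\ref{prop:lowhigh}. As in the constructions of~\cite{JT,Mas}, we choose the iterates first and then fit the function to them. For an integer $N\ge1$, set
\[
\lambda=\frac1{36N},\quad \alpha=2\lambda,\quad \Phi(t)=\frac{t^4}{12}+\frac{\lambda t^2}2-t,\quad T(t)=t-\alpha\frac{\Phi'(t)}{\Phi''(t)}.
\]

\paragraph{A scalar orbit.}
We construct $(\tau_m)_{|m|\le N}$ with $\tau_0=0$ and $\tau_{m+1}=T(\tau_m)$. Going forwards, $\tau_1=2$. Since $\Phi'$ is convex and increasing on $(0,\infty)$ and $\alpha<1$, the later terms decrease and stay to the right of the minimizer of $\Phi$.

Going backwards, $T(t)>t$ for $t\le0$, and $T(t)\to-\infty$ as $t\to-\infty$. So we can choose preimages $0>\tau_{-1}>\tau_{-2}>\cdots$. For $t\le-1/2$,
\[
T(t)-t\le\alpha(t^{-2}+|t|)\le9\alpha|t|=|t|/(2N).
\]
By induction, $|\tau_{-m}|\le\frac12(1-\frac1{2N})^{-m}\le1$ for $0\le m\le N$.

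Put $\gamma_m=\Phi'(\tau_{m+1})(\tau_{m+1}-\tau_m)$ for $-N\le m<N$. Then $\gamma_0=10/3+4\lambda$, while $\gamma_m<0$ for $m\ne0$. Convexity gives $-\gamma_m\le\Phi(\tau_m)-\Phi(\tau_{m+1})$. Telescoping and using $\min\Phi>-1.1$, we get
\begin{equation}\label{eq:gamma}
\sum_{m\ne0}|\gamma_m|\le\Phi(-1)-\Phi(0)+\Phi(2)-\min\Phi<5/3.
\end{equation}

\paragraph{The function.}
For positive weights $w_j$, consider
\[
f(y,z)=\sum_{j=0}^{N-1}w_j\Phi(y_j)+\frac{z^2}2.
\]
For $0\le k\le N$, let $x_k$ have coordinates $y_j=\tau_{k-j}$ and $z=\alpha^{-1/2}(1-\alpha)^k$. The Newton direction of $f$ does not depend on the weights, so $x_{k+1}$ is the Newton step from $x_k$ with step size $\alpha$. This step size is exact precisely when $\nabla f(x_{k+1})^T(x_{k+1}-x_k)=0$, that is,
\[
\gamma_0w_k-\sum_{j\ne k}|\gamma_{k-j}|w_j=(1-\alpha)^{2k+1},\qquad k=0,\dots,N-1.
\]
The right side lies in $[8/9,1]$. By~\eqref{eq:gamma}, the Neumann series for this linear system converges and has nonnegative terms. It gives a solution with $1/4\le w_j\le1$. With these weights, $x_0,\dots,x_N$ are GN iterates.

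The variable $z$ contributes $9N$ to $\Delta_0$ and at least $8N$ to $\Delta_N$. Each $y_j$ contributes at most $3$ to $\Delta_0$. Hence $\Delta_N\ge\frac23\Delta_0$. On the initial sublevel set we have $|y_j|\le CN^{1/4}$, so we can take $L=C\sqrt N$ and $\mu=\lambda/4$. Thus $L/\mu\le CN^{3/2}$, and we choose $N=\lfloor c\kappa^{2/3}\rfloor$. \qed

\subsection{A Sextic in Two Variables}

Here we prove Proposition~\ref{prop:lowsix}. For large $Z$, let $\lambda=1/(4Z^2)$ and
\[
f(y,z)=\Phi(y)+\frac{z^2}2,\qquad \Phi''(y)=(y^2-1)^2+\lambda,\qquad \Phi(0)=\Phi'(0)=0.
\]
On the interval $I=[1,1+1/Z]$ we have $8/15<\Phi'<0.54$ and $\Phi''\le5/Z^2$. At its endpoints, $\Phi''(1)=\lambda$ and $\Phi''(1+1/Z)\ge4/Z^2$.

Consider a GN step from $(w,z)$ to $(-w',z')$, where $w\in I$ and $3Z/4\le z\le Z$. The Newton ray reaches $y=-w$ at the step size $\hat\alpha=2w\Phi''(w)/\Phi'(w)=O(Z^{-2})$. The slope of $f$ along the ray at that point is
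\[
\frac{\Phi'(w)^2}{\Phi''(w)}-(1-\hat\alpha)z^2.
\]
We draw three conclusions.
\begin{itemize}
\item If $w=1$, the slope is at least $(256/225-1)Z^2>0$, so $w'<1$.
\item If $w=1+1/Z$, the slope is at most $0.08Z^2-(1-\hat\alpha)9Z^2/16<0$, so $w'>1+1/Z$.
\item If $w'\in I$, the step size is $(w+w')\Phi''(w)/\Phi'(w)\le30/Z^2$, so $(1-30/Z^2)z\le z'\le z$.
\end{itemize}
Since $\Phi$ is even, the mirror-image statements hold for a step from $(-w,z)$.

Start at $(w_0,Z)$, write the iterates as $((-1)^kw_k,z_k)$, and let $N=\lfloor Z^2/120\rfloor$. We claim that for each $k\le N$ there is a closed interval of values of $w_0$ on which $w_0,\dots,w_k\in I$, and whose endpoints are mapped by $w_k$ to the two endpoints of $I$. This is clear for $k=0$. Suppose it holds for some $k<N$. The third conclusion gives $3Z/4\le z_k\le Z$ on that interval. The first two then show that $w_{k+1}$ is below $I$ at one endpoint and above $I$ at the other. The GN map is continuous away from the minimizer, so a subinterval satisfies the claim for $k+1$.

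For $w_0$ in the last interval, $\Delta_N\ge z_N^2/2\ge9Z^2/32$, whereas $\Delta_0=Z^2/2+O(1)$. So $\Delta_N>\Delta_0/2$. On the initial sublevel set we have $|y|\le CZ^{1/3}$, so we can take $L=CZ^{4/3}$ and $\mu=\lambda$. Thus $L/\mu\le CZ^{10/3}$, and we choose $Z=c\kappa^{3/10}$. \qed

\subsection{A Quartic in Two Variables}

Here we prove Proposition~\ref{prop:lowfour}. Let $\lambda=7/\kappa$ and $f(y,z)=y^4/4+\lambda y^2/2+z^2/2$, and start at $(1,1/2)$. Then $\Delta_0\le1$, and~\eqref{eq:Lmu} holds with $\mu=\lambda$ and $L=7$.

For a GN step from $(y,z)$ to $(y',z')$, put $r=z^2/y^4$, $r'=z'^2/y'^4$ and $\rho=y'/y$. By scaling, $\rho$ and $r'$ depend only on $r$ and $\lambda/y^2$, and they are continuous for $r>0$ and small $\lambda/y^2\ge0$.

When $\lambda=0$, we have $\rho=1-\alpha/3$, and the line search equation is $\rho^3=3(\alpha-1)r$. In terms of $\sigma=(\alpha-1)/\rho>0$, this gives
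\[
\rho=\frac2{3+\sigma},\qquad r=\frac4{3\sigma(3+\sigma)^2},\qquad r'=\frac\sigma3.
\]
If $r\in[1/10,1/3]$, then $1/3<\sigma<9/10$, so $1/9<r'<3/10$ and $\rho>1/2$. By compactness, there is $c_0>0$ such that $r\in[1/10,1/3]$ and $\lambda/y^2\le c_0$ imply $r'\in[1/10,1/3]$ and $\rho\ge1/2$.

Initially $r=1/4$. By induction, $y_k\ge2^{-k}$ as long as $4^k\lambda\le c_0$. For these $k$ we have $\Delta_k\ge2^{-4k-2}\Delta_0$, and hence $N_{1/\kappa}\ge c\log\kappa$. \qed

\end{document}
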